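# Near-Exact Certificates of Distributional Robustness for Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cranko, Kornblith, Shi and Nock bounded the Wasserstein robust risk of a deep network by a Lipschitz-regularised empirical risk. Their bound needs a convex last layer and can be arbitrarily loose. We give a certificate that is tight to a factor $1+\varepsilon$, model by model, with no convexity or Lipschitz assumption. For $n$ Euclidean inputs it uses $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ forward passes, whatever the dimension. It applies after a test-time repair that can be made arbitrarily rare, and some repair is computationally necessary. The result covers all Wasserstein orders, the adversarial risk and all uniformly convex norms. For the maximum norm the best polynomial-time factor is 2, unless P = NP. We also find the exact worst-case slack of the optimised Lipschitz bound for every convex classification loss, and of its spectral-norm form for cross-entropy.

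## 1 Introduction

A model $f$ is ordinarily judged by the average of its loss $\ell_f$ under an empirical distribution $\mu$. The *distributionally robust risk* instead takes the worst distribution in a Wasserstein ball:
$$\operatorname{risk}(f;\rho):=\sup\Big\{\int\ell_f\,d\nu: W_1(\mu,\nu)\le\rho\Big\}.$$
Cranko et al. (2018) consider networks $f=h\circ\varphi$ in which $\varphi$ is Lipschitz and the loss of the last layer is convex and Lipschitz. They bound the robust risk by a finite program which, when labels are expensive to move, gives
$$\operatorname{risk}(f;\rho)\le\operatorname{risk}(f;0)+\rho\operatorname{lip}(\ell_h)\operatorname{lip}(\varphi).\tag{1}$$

The regulariser in (1) can exceed the true increase in risk by any factor. We replace it with a number $\operatorname{cert}(f)$ that satisfies
$$\operatorname{risk}(\bar f;\rho)\le\operatorname{cert}(f)\le\operatorname{risk}(f;(1+\varepsilon)\rho).\tag{2}$$
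The model $\bar f$ agrees with $f$ except at inputs where $f$ is observed to violate the certificate. For classification with Euclidean inputs and fixed $\varepsilon$, $\operatorname{cert}(f)$ is the value of a linear program of polynomial size. We also show that no choice of features or convex last layer gives (1) a guarantee of this quality for multiclass cross-entropy.

The paper proceeds as follows: §2 fixes notation; §3 proves (2), our main result (Theorem 2); §4 determines how much is lost by (1) and by its spectral-norm form (Theorems 4 and 5); §5 treats the adversarial risk and the maximum norm (Theorems 6 and 7); and §6 and §7 discuss earlier work and conclude. Proofs are in the appendix.

## 2 Preliminaries

Write $[n]:=\{1,\dots,n\}$, and $L_r^d$ for $\mathbb R^d$ with the $r$-norm. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\operatorname{lip}$ denotes the least Lipschitz constant.

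The input space $(X,d_X)$ and label space $(Y,d_Y)$ are complete separable metric spaces. For a fixed $\kappa>0$, the space $S:=X\times Y$ has the metric
$$d_S((x,y),(x',y')):=d_X(x,x')+\kappa d_Y(y,y').$$
A *loss* is a measurable function $\ell:V\times Y\to[0,\infty)$ that is continuous in $y$, where $V$ is a measurable space of predictions. A *model* is a measurable map $f:X\to V$, and $\ell_f(x,y):=\ell(f(x),y)$. The *cross-entropy* has $Y=[k]$, $V=\mathbb R^k$ and $\ell(v,y)=\log\sum_je^{v_j}-v_y$.

Fix a sample $s_i=(x_i,y_i)$, $i\in[n]$, and put $\mu:=\frac1n\sum_i\delta_{s_i}$. For $1\le p<\infty$, let $W_p(\mu,\nu)^p$ be the infimum of $\int d_S^p$ over couplings of $\mu$ and $\nu$. Define
$$\operatorname{risk}_p(f;\rho):=\sup_{W_p(\mu,\nu)\le\rho}\int\ell_f\,d\nu,\qquad R_p(\rho):=\inf_f\operatorname{risk}_p(f;\rho),$$
where the infimum is over all models. We omit $p$ when it is 1. The empirical risk is $\operatorname{risk}(f;0)$. Elsewhere $\rho>0$.

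## 3 Robust nonconvex classification

Convexity of the loss is normally used to evaluate a supremum over $X$. We instead restrict that supremum to a finite set that depends only on the sample.

**Definition.** Let $c\ge1$. A finite set $Q\subseteq X$ containing $x_1,\dots,x_n$ is a *$c$-skeleton* if every $x\in X$ has a point $\pi(x)\in Q$ with
$$d_X(\pi(x),x_i)\le c\,d_X(x,x_i)\qquad\text{for all }i\in[n].\tag{3}$$

We take $\pi$ to be Borel, for example by choosing the first suitable point of $Q$. A construction from grids would have size exponential in the dimension. The next theorem avoids this.

**Theorem 1.** *Let $0<\varepsilon\le1$.*

1. *In every metric space, $\{x_1,\dots,x_n\}$ is a 2-skeleton.*
2. *If $X$ is a closed convex subset of a Hilbert space, there is an explicit $(1+\varepsilon)$-skeleton with at most $n^m$ points, where*
$$m:=1+\Big\lceil\frac{\log(1/\varepsilon)}{\log(1+\varepsilon)}\Big\rceil.$$
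*The point $\pi(x)$ can be found with $O(mn)$ distance evaluations.*
3. *If $X$ is a closed convex subset of a uniformly convex Banach space, there is a $(1+\varepsilon)$-skeleton with at most $Cn^{C}$ points. The constant $C$ depends only on $\varepsilon$ and the modulus of convexity.*
4. *If $x_1,\dots,x_n$ are orthonormal in $X=L_2^n$, every $(1+\varepsilon)$-skeleton has at least $(n/(2j))^j$ points, for each positive integer $j\le\min\{n/2,1/(6\varepsilon)\}$.*

Part 3 covers $L_r^d$ for $1<r<\infty$, with $C$ independent of $d$. Part 4 shows that the exponent in part 2 is optimal up to a factor $O(\log(2/\varepsilon))$.

Given a $c$-skeleton $Q$ and a model $f$, let $\operatorname{cert}_p(f)$ be the optimal value of
$$\begin{aligned}&\underset{\lambda\ge0,\ l\in\mathbb R^n}{\text{minimise}}&&\lambda\rho^p+\frac1n\sum_{i=1}^nl_i\\&\text{subject to}&&\ell_f(q,y)-\lambda c^{-p}d_S(s_i,(q,y))^p\le l_i\qquad(i\in[n],\ q\in Q,\ y\in Y).\end{aligned}\tag{4}$$
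With $k$ labels this is a linear program with $n+1$ variables and $nk|Q|$ constraints. A feasible pair $(\lambda,l)$ determines the set
$$G:=\{x\in X:\ \ell_f(x,y)\le l_i+\lambda d_S(s_i,(x,y))^p\ \text{ for all } i\in[n],\ y\in Y\}$$
and the *repaired model*
$$\bar f(x):=\begin{cases}f(x)&x\in G,\\ f(\pi(x))&x\notin G.\end{cases}\tag{5}$$
Evaluating $\bar f$ takes at most two evaluations of $f$.

**Theorem 2.** *Let $Q$ be a $c$-skeleton, let $1\le p<\infty$, and let $f$ be any model with $\operatorname{risk}_p(f;\rho)<\infty$. For every feasible pair in (4), $\bar f=f$ on $Q$, and $\operatorname{risk}_p(\bar f;\rho)$ is at most the objective value. The optimum is attained, and an optimal pair gives*
$$\operatorname{risk}_p(\bar f;\rho)\le\operatorname{cert}_p(f)\le\operatorname{risk}_p(f;c\rho).\tag{6}$$
*Moreover,*
$$\operatorname{cert}_p(f)-\operatorname{risk}(f;0)\le c^p\big(\operatorname{risk}_p(f;\rho)-\operatorname{risk}(f;0)\big).\tag{7}$$

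By (7), if $\operatorname{risk}(f;0)+L(f)$ is *any* valid upper bound on the robust risk of $f$, then $\operatorname{cert}_p(f)\le\operatorname{risk}(f;0)+c^pL(f)$. The gain over existing bounds can be arbitrarily large.

**Example 1.** Let $X=\mathbb R$, with a single label, and let $0<a\le\rho$. Take $x_1=0$, $x_i\ge n\rho+2a$ for $i\ge2$, and $\ell_f(x)=(1-|x-a|/a)_+$. The empirical risk is zero. At most $2/n$ of the mass can reach $[0,2a]$, so $\operatorname{cert}(f)\le2c/n$. The Lipschitz bound is $\rho/a$, and the concave certificate of Chu (2026) is 1.

Adding points to a skeleton leaves it a skeleton. Unlabelled data can therefore be used to make repairs rare, while keeping (6) and (7).

**Proposition 3.** *Let $Y$ be finite, and let $u_1,\dots,u_{N+1}$ be independent draws from any distribution on $X$. Add $u_1,\dots,u_N$ to $Q$, and use the optimal pair of (4) with least $\lambda$. Then*
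$$\Pr\big[\bar f(u_{N+1})\ne f(u_{N+1})\big]\le\frac{n+1}{N+1}.$$

**Remark 1 (training).** Minimising (4) jointly over a class $\mathcal F$ gives a value between $R_p(\rho)$ and $\inf_{f\in\mathcal F}\operatorname{risk}_p(f;c\rho)$. For the class of all models, the only additional variables are the predictions $f(q)$, $q\in Q$. If $Y$ is finite and $\ell$ is convex in $v$, this is a convex program with $nk|Q|$ constraints and value in $[R_p(\rho),R_p(c\rho)]$.

**Remark 2 (the need for repair).** Following the usual reductions for network verification (cf. Katz et al., 2017), associate with a CNF formula the ReLU network
$$f(x)=\max\Big\{0,\ \min_{\text{clauses}}\ \max_{\text{literals}}(\pm x_j)\Big\},$$
where $x_j$ is the $j$th coordinate and its sign is that of the literal. Take $\ell_f=f$ and the single sample input $0$. The robust risk is positive at every positive radius if the formula is satisfiable, and is zero otherwise. Computing a number that satisfies (6) with $\bar f=f$ is therefore NP-hard for every $c$.

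## 4 Robust deep classification

Example 1 concerns a fixed model. We now ask whether the slack in (1) disappears when the bound is minimised over all architectures. In this section $p=1$ and $Y=[k]$, with $k\ge2$.

The *superprediction set* of the loss is
$$\Sigma:=\operatorname{cl}\{t\in\mathbb R^k:\ t\ge\ell(v,\cdot)\text{ for some }v\in V\}.$$
We assume that $\Sigma$ is convex, as it is whenever $\ell$ is convex in $v$. A *convex head* on a normed space $Z$ is a map $h:Z\to\Sigma$ with convex Lipschitz coordinates. Put $\operatorname{lip}(h):=\max_y\operatorname{lip}(h_y)$. The loss vector of a last layer whose loss is convex and Lipschitz is a convex head. So is any convex Lipschitz majorant of a loss vector.

For a Lipschitz map $\varphi:X\to Z$, define
$$J_\rho(h,\varphi):=\inf\Big\{\lambda\rho+\frac1n\sum_il_i:\ \lambda\ge\operatorname{lip}(h)\operatorname{lip}(\varphi),\ \ h_y(\varphi(x_i))-\lambda\kappa d_Y(y,y_i)\le l_i\ \ \forall i,y\Big\}.\tag{8}$$
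This is the pushforward program of Cranko et al. (2018, §4), with the multiplier expressed in input units throughout and the Lipschitz constraint imposed for every label. Let $J_\rho^*$ be its infimum over all $Z$, $h$ and $\varphi$.

For a probability vector $w$, put $H(w):=\inf_{t\in\Sigma}\langle w,t\rangle$. Call $w$ a *tangent normal* if, for some $t^*\in\Sigma$, it is the only probability vector with $\langle w,t^*\rangle=H(w)$. Define
$$\beta(w):=\begin{cases}1+\Big(\sum_y\dfrac{w_y}{1-2w_y}\Big)^{-1}&\max_yw_y<\frac12,\\[2mm]1&\text{otherwise},\end{cases}\qquad\gamma:=\sup_{w\text{ tangent normal}}\beta(w).$$
Jensen's inequality gives $1\le\gamma\le2-2/k$.

**Theorem 4.** *For every input space, sample, $\kappa$ and $\rho$,*
$$R(\rho)\le J^*_\rho\le R(\gamma\rho).$$
*The constant is optimal for each loss: if $1\le c<\gamma$, then $J_\rho^*>R(c\rho)$ for some sample in $L_\infty^k$ and some $\kappa,\rho$. For cross-entropy, such a sample exists in $L_2^k$ whenever $1\le c<\sqrt{2-2/k}$.*

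Thus the optimised pushforward bound is exact for all data if and only if every tangent normal gives some label weight at least $1/2$. This always holds for $k=2$.

**Example 2.** For cross-entropy, $\Sigma=\{t:\sum_ye^{-t_y}\le1\}$, and the uniform vector is the tangent normal at $(\log k)\mathbf 1$. For the randomised 0–1 loss $\ell(v,y)=1-v_y$ on the simplex, it is the tangent normal at $(1-1/k)\mathbf 1$. Both losses have $\gamma=2-2/k$.

In particular, for cross-entropy with $k\ge3$ and $1+\varepsilon<\sqrt{2-2/k}$, there are Euclidean samples on which the program of Remark 1 has value strictly below $J^*_\rho$.

### 4.1 Lipschitz networks

Let $X=L_2^d$ and let $\ell$ be the cross-entropy, which is $\sqrt2$-Lipschitz in the logits for the Euclidean norm. Consider a ReLU network $f:\mathbb R^d\to\mathbb R^k$ with weight matrices $W_1,\dots,W_L$. Its *spectral bound* is (8) with $h_y(\varphi(x))=\ell_f(x,y)$ and with $\sqrt2\prod_j\|W_j\|_{\mathrm{op}}$ in place of $\operatorname{lip}(h)\operatorname{lip}(\varphi)$. Let $J^{\mathrm{sp}}_\rho$ be the infimum of this bound over networks of all widths and depths. Put
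$$\sigma_k:=\sqrt{8\lfloor k/2\rfloor\lceil k/2\rceil/k},$$
which equals $\sqrt{2k}$ for even $k$.

**Theorem 5.** *For every sample, $\kappa$ and $\rho$,*
$$R(\rho)\le J^{\mathrm{sp}}_\rho\le R(\sigma_k\rho).$$
*No smaller constant is valid, even for $d=1$. Nor is one valid for the infimum of (8) over all Lipschitz maps into Hilbert spaces followed by an affine layer and a softmax.*

The last statement shows that the factor of order $\sqrt k$ persists even when the Lipschitz constant of the features is known exactly.

## 5 Adversarial robustness

The *adversarial risk* (Madry et al., 2018) is
$$\operatorname{risk}_\infty(f;\rho):=\frac1n\sum_{i=1}^n\ \sup_{d_X(x,x_i)\le\rho}\ell_f(x,y_i).$$
Write $R_\infty(\rho)$ for its infimum over models. Since $\operatorname{risk}_\infty\le\operatorname{risk}_p\le\operatorname{risk}_1$, the preceding certificates also bound the adversarial risk. A skeleton gives a two-sided bound directly.

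**Theorem 6.** *Let $Q$ be a $c$-skeleton and $f$ any model. Put*
$$l_i:=\max\{\ell_f(q,y_i):q\in Q,\ d_X(q,x_i)\le c\rho\}.$$
*Define $\bar f$ by (5), with $G:=\{x:\ell_f(x,y_i)\le l_i\text{ whenever }d_X(x,x_i)\le\rho\}$. Then $\bar f=f$ on $Q$, and*
$$\operatorname{risk}_\infty(\bar f;\rho)\le\frac1n\sum_il_i\le\operatorname{risk}_\infty(f;c\rho).$$

For the maximum norm, Theorem 1 supplies only $c=2$. No efficient method does better, however it modifies the network. In the next theorem the dimension and the number of labels are part of the input.

**Theorem 7.** *Fix $1\le c<2$ and $1\le p\le\infty$. Use cross-entropy, the discrete label metric and $\kappa=2$. Suppose that a polynomial-time algorithm, given a sample in $L_\infty^d$, a radius $\rho$ and a ReLU network $f$, returns a number $T$ with*
$$R_p(\rho)\le T\le\operatorname{risk}_p(f;c\rho)+1.$$
*Then P = NP.*

## 6 Discussion

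Several papers have examined the slack in (1). Cranko et al. (2021) bound it through the convex envelope of $\ell_f$; for a bounded loss on a vector space that envelope is constant, and their estimate is the whole regulariser. Husain (2020) gives an exact penalty as an infimal convolution over functions, and characterises equality for a fixed model. Chu (2026) bounds the robust risk on both sides through growth functions of the loss, whose exact evaluation requires nonconvex maximisation. Gao et al. (2024) and Bai et al. (2023) give small-radius expansions, and the method of Sinha et al. (2018) is efficient for smooth losses and small radii. To our knowledge, (6) is the first certificate of polynomial size that is tight to $1+\varepsilon$ for arbitrary models, radii and Euclidean dimensions. Unlike those works, it permits a repair of the model.

Optimisation over all models has been studied for binary testing (Gao et al., 2018) and for the newsvendor loss (Zhang et al., 2024). Zhu et al. (2022) come closest to Theorem 4. They state an equivalence with Lipschitz regularisation for the randomised 0–1 loss, with one radius per class and perturbations confined to the sample. In our setting, Example 2 shows that equality fails for that loss when $k\ge3$.

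Our proofs use several known ideas. The iterations behind Theorem 1 adapt the core-set argument of Bădoiu and Clarkson (2003), and are related to the $\varepsilon$-scatter dimension of Abbasi et al. (2023). Small candidate supports are used for Wasserstein barycentres by Borgwardt (2017) and Wang and Xie (2025), and Altschuler and Boix-Adserà (2022) prove that problem hard. Comparison with an inflated radius is the notion of tolerance in Ashtiani et al. (2023). Proposition 3 applies the scenario argument of Calafiore and Campi (2005). The number $\beta(w)$ is the projection constant of the hyperplane $w^\perp$ in $L^k_\infty$ (Blatter and Cheney, 1974), and the case $\gamma=1$ is related to injective polyhedra (Pavón, 2014). The upper bound in Theorem 5 relies on the approximation theorem of Goujon (2026).

## 7 Conclusion

Once a rare test-time repair is allowed, the robust risk of an arbitrary network can be certified to within $1+\varepsilon$ from polynomially many evaluations, for every uniformly convex input norm. Lipschitz bounds with a convex last layer cannot achieve this in general, and Theorems 4 and 5 give their exact worst-case slack. Our certificate is large when $\varepsilon$ is small, and we make no claim that it is practical. We have not determined the best factor for the $L_1$ norm.

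## References

- F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. *FOCS*, 2023.
- J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.
- H. Ashtiani, V. Pathak and R. Urner. Adversarially robust learning with tolerance. *ALT*, 2023.
- M. Bădoiu and K. Clarkson. Smaller core-sets for balls. *SODA*, 2003.
- X. Bai, G. He, Y. Jiang and J. Obłój. Wasserstein distributional robustness of neural networks. *NeurIPS*, 2023.
- J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 2019.
- J. Blatter and E. W. Cheney. Minimal projections on hyperplanes in sequence spaces. *Ann. Mat. Pura Appl.*, 1974.
- S. Borgwardt. An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. arXiv:1704.05491, 2017.
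- G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 2005.
- H. T. M. Chu. Concave certificates: geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311, 2026.
- Z. Cranko, S. Kornblith, Z. Shi and R. Nock. Lipschitz networks and distributional robustness. arXiv:1809.01129, 2018.
- Z. Cranko, Z. Shi, X. Zhang, R. Nock and S. Kornblith. Generalised Lipschitz regularisation equals distributional robustness. *ICML*, 2021.
- U. Feige and J. Kilian. Zero knowledge and the chromatic number. *J. Comput. System Sci.*, 1998.
- R. Gao, X. Chen and A. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Oper. Res.*, 2024.
- R. Gao, L. Xie, Y. Xie and H. Xu. Robust hypothesis testing using Wasserstein uncertainty sets. *NeurIPS*, 2018.
- A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
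- H. Husain. Distributional robustness with IPMs and links to regularization and GANs. *NeurIPS*, 2020.
- G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- M. Pavón. Injective convex polyhedra. arXiv:1410.7306, 2014.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
- J. Wang and W. Xie. Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607, 2025.
- L. Zhang, J. Yang and R. Gao. Optimal robust policy for feature-based newsvendor. *Management Sci.*, 2024.
- S. Zhu, L. Xie, M. Zhang, R. Gao and Y. Xie. Distributionally robust weighted $k$-nearest neighbors. *NeurIPS*, 2022.
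- D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

## Appendix A Proofs for §3

Throughout the appendices, $\bar l:=\frac1n\sum_il_i$. The following duality is standard (cf. Blanchet and Murthy, 2019). We include a proof because $\ell_f$ is only assumed measurable.

**Lemma 8.** *The function $U(t):=\operatorname{risk}_p(f;t^{1/p})$ is concave on $[0,\infty)$. If $\lambda\ge0$ and*
$$\ell_f(s)\le l_i+\lambda d_S(s_i,s)^p\qquad(i\in[n],\ s\in S),\tag{9}$$
*then $\operatorname{risk}_p(f;\rho)\le\lambda\rho^p+\bar l$. If this risk is finite, equality holds for some such pair.*

*Proof.* Concavity follows by mixing couplings. A coupling of $\mu$ and $\nu$ gives a decomposition $\nu=\frac1n\sum_i\nu_i$ with cost $\frac1n\sum_i\int d_S(s_i,\cdot)^p\,d\nu_i$. Integrating (9) against $\nu_i$ and averaging proves the upper bound.

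The function $U$ is also nonnegative and nondecreasing. If $U(\rho^p)<\infty$, it is therefore finite everywhere and has a supergradient $\lambda\ge0$ at $\rho^p$. For arbitrary $s_1',\dots,s_n'\in S$, put $t=\frac1n\sum_id_S(s_i,s_i')^p$. Then
$$\frac1n\sum_i\big(\ell_f(s_i')-\lambda d_S(s_i,s_i')^p\big)\le U(t)-\lambda t\le U(\rho^p)-\lambda\rho^p.$$
Take $l_i$ to be the supremum of the $i$th summand over $s_i'$. ∎

**Proof of Theorem 1.** Write $c=1+\varepsilon$. For parts 1–3, fix $x$, put $r_i=d_X(x,x_i)$, and let $a$ be a nearest sample input, at distance $r=\min_ir_i$. If $r=0$, take $\pi(x)=a$. Assume from now on that $r>0$.

*Part 1.* We have $d_X(a,x_i)\le r+r_i\le2r_i$.

*Part 2.* Start at $q=a$. While some $i$ has $\|q-x_i\|>cr_i$, replace $q$ by $q'=(q+\varepsilon x_i)/c$. Expanding the square gives
$$\|q'-x\|^2=\frac1c\|q-x\|^2+\frac\varepsilon cr_i^2-\frac\varepsilon{c^2}\|q-x_i\|^2<\frac{\|q-x\|^2-\varepsilon^2r_i^2}c.$$
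Since $r_i\ge r$, it follows that
$$\|q'-x\|^2+\varepsilon r^2<\frac{\|q-x\|^2+\varepsilon r^2}c.$$
The quantity $\|q-x\|^2+\varepsilon r^2$ starts at $cr^2$ and is never below $\varepsilon r^2$. If $j\ge1$ steps are made, then $c^{j-1}<1/\varepsilon$, so $j\le m-1$. The final point satisfies (3).

Let $Q$ consist of all points obtained by starting at a sample input and making $m-1$ updates with arbitrary indices. Shorter runs are included, because an initial update towards the starting point does not move it. Thus $Q\subseteq X$ is a $c$-skeleton with $|Q|\le n^m$. Breaking ties by least index makes $\pi$ Borel.

*Part 3.* By uniform convexity there is $\delta\in(0,1)$ such that
$$\|u\|,\|u'\|\le b\ \text{ and }\ \|u-u'\|\ge\varepsilon b/2\quad\Longrightarrow\quad\|(u+u')/2\|\le(1-\delta)b.$$
If $a$ satisfies (3), we are done. Otherwise $D:=\|a-x_j\|>cr_j$ for some $j$. Since also $D\le r+r_j$, we get $r_j<r/\varepsilon$ and $r<D<2r/\varepsilon$. Put $\eta=\varepsilon^2D/8$, so that
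$$\varepsilon^2r/8<\eta<\varepsilon r/4.$$
Let $\tilde r_i$ be the least multiple of $\eta$ that is at least $r_i$. For $I\subseteq[n]$, let $q_I$ be the point nearest to $a$ in
$$C_I:=\{q\in X:\|q-x_i\|\le\tilde r_i\text{ for all }i\in I\}.$$
This set is closed and convex and contains $x$. Hence $q_I$ exists, is unique, and satisfies $\|q_I-a\|\le r$.

Start with $I=\emptyset$, for which $q_I=a$. While some $i$ has $\|q_I-x_i\|>cr_i$, replace $I$ by $I'=I\cup\{i\}$. Since $\|q_I-x\|\le2r$, such an index has $r_i<2r/\varepsilon$, and so $\tilde r_i/\eta\le K:=\lceil16/\varepsilon^3\rceil$. Also
$$\|q_{I'}-q_I\|\ge cr_i-\tilde r_i\ge\varepsilon r/2.$$
The midpoint of $q_I$ and $q_{I'}$ lies in $C_I$. Uniform convexity, with $b=\|q_{I'}-a\|\le r$, therefore gives
$$\|q_I-a\|\le(1-\delta)\|q_{I'}-a\|.$$
The distance to $a$ is at least $\varepsilon r/2$ after the first step and never exceeds $r$. So there are at most $M:=1+\lfloor\delta^{-1}\log(2/\varepsilon)\rfloor$ steps.

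The final point satisfies (3). It is determined by $a$, by $j$, and by at most $M$ pairs $(i,\tilde r_i/\eta)\in[n]\times[K]$. Together with the sample, there are at most $n+n^2(1+nK)^M$ such points.

*Part 4.* The mean of $j$ sample inputs has squared distance $1-1/j$ from each of them. We have $c^2\le1+3\varepsilon\le1+1/(2j)$. Hence some $q\in Q$ is within squared distance $1-1/(2j)$ of all $j$ inputs. A ball containing $j'$ orthonormal vectors has squared radius at least $1-1/j'$, so each $q$ is this close to at most $2j$ inputs. Therefore $|Q|\ge\binom nj/\binom{2j}j\ge(n/(2j))^j$. ∎

**Proof of Theorem 2.** Let $(\lambda,l)$ be feasible. By continuity in $y$, the conditions defining $G$ need only be checked on a countable dense subset of $Y$. Thus $G$ is Borel and $\bar f$ is a model. Since $c\ge1$, we have $Q\subseteq G$.

We claim that $\bar f$ satisfies (9). For $x\in G$ this is the definition of $G$. For $x\notin G$, feasibility and (3) give
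$$\ell_{\bar f}(x,y)=\ell_f(\pi(x),y)\le l_i+\lambda c^{-p}d_S(s_i,(\pi(x),y))^p\le l_i+\lambda d_S(s_i,(x,y))^p.$$
Lemma 8 now yields $\operatorname{risk}_p(\bar f;\rho)\le\lambda\rho^p+\bar l$.

For the model $f$, concavity gives
$$U(c^p\rho^p)-U(0)\le c^p\big(U(\rho^p)-U(0)\big)<\infty.\tag{10}$$
Apply Lemma 8 to $f$ at radius $c\rho$ to obtain a pair $(\lambda_0,l)$ attaining equality. Then $(c^p\lambda_0,l)$ is feasible in (4), with objective value $\operatorname{risk}_p(f;c\rho)$.

Every feasible pair has $l_i\ge\ell_f(s_i)\ge0$. The feasible sublevel sets are therefore compact, and the optimum is attained. This proves (6), and (7) follows from (10). ∎

**Proof of Proposition 3.** Let $F_0\subseteq\mathbb R^{n+1}$ be the feasible set for the original skeleton, and let $F_j$ be the convex set defined by the constraints at $u_j$. Order pairs first by objective value and then by $\lambda$. The intersection of $F_0$ with any subfamily of the $F_j$ has a unique least element, because $\lambda$ determines $l$ at an optimum.

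Let $z^*$ be the least element when all $N+1$ points are used. Let $K$ be the convex set of elements of $F_0$ that strictly precede $z^*$. The sets $K,F_1,\dots,F_{N+1}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $n+2$ of them. This subfamily contains $K$, since every $F_j$ contains $z^*$.

Consequently, for all but at most $n+1$ indices $j$, omitting $u_j$ leaves the solution equal to $z^*\in F_j$. By exchangeability, the solution computed from $u_1,\dots,u_N$ lies outside $F_{N+1}$ with probability at most $(n+1)/(N+1)$. When it lies in $F_{N+1}$, we have $u_{N+1}\in G$. ∎

## Appendix B Proofs for §4

**Lemma 9.** *Suppose that $g:X\to\Sigma$ is continuous, $\lambda\ge0$, and*
$$g_y(x)\le l_i+\lambda d_S(s_i,(x,y))\qquad\text{for all }i,x,y.\tag{11}$$
*Then $R(\rho)\le\lambda\rho+\bar l$. Conversely, if $\operatorname{risk}(f;\rho)<\infty$, there are such $g,\lambda,l$ with every $g_y$ $\lambda$-Lipschitz and $\lambda\rho+\bar l=\operatorname{risk}(f;\rho)$.*

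*Proof.* Choose predictions $v_1,v_2,\dots$ whose loss vectors are dense among all loss vectors. Given $\eta>0$, predict at $x$ the first $v_j$ with $\ell(v_j,\cdot)\le g(x)+\eta\mathbf 1$. This defines a model. Apply Lemma 8 and let $\eta\to0$.

For the converse, take the pair attaining equality in Lemma 8 and use the McShane–Whitney formula
$$g_y(x):=\min_i\big(l_i+\lambda d_S(s_i,(x,y))\big).$$
By (9), $g(x)\ge\ell_f(x,\cdot)$, so $g(x)\in\Sigma$. ∎

In particular, if $g$ is $\Sigma$-valued and $(x,y)\mapsto g_y(x)$ is $\lambda$-Lipschitz on $S$, then
$$R(\rho)\le\int g_y(x)\,d\mu+\lambda\rho.\tag{12}$$
Taking $y=y_i$ in (8) shows that
$$J_\rho(h,\varphi)\ge\int h_y(\varphi(x))\,d\mu+\rho\Lambda,\qquad\Lambda:=\operatorname{lip}(h)\operatorname{lip}(\varphi).\tag{13}$$

**Lemma 10.** *The formula $h_y(z):=\inf_{t\in\Sigma}(t_y+\gamma\|z-t\|_\infty)$ defines a convex head on $L_\infty^k$. It satisfies $\operatorname{lip}(h)\le\gamma$ and $h(t)\le t$ for $t\in\Sigma$.*

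*Proof.* Each $h_y$ is finite and $\gamma$-Lipschitz, and is convex as a partial infimum of a jointly convex function. Clearly $h(t)\le t$ on $\Sigma$. It remains to show that $h(z)\in\Sigma$.

A closed convex set with nonempty interior is the intersection of its tangent half-spaces, namely those that are the unique supporting half-space at some point (Rockafellar, 1970, Theorem 18.8). Since $\Sigma$ is upward closed, its inward normals are nonnegative. It thus suffices to prove $\langle w,h(z)\rangle\ge H(w)$ for each tangent normal $w$.

Take any $t^1,\dots,t^k\in\Sigma$, and put $r_y=\|z-t^y\|_\infty$. Choose $j$ minimising $(1-2w_j)r_j$. Then
$$(1-2w_j)r_j\le(\beta(w)-1)\sum_yw_yr_y.$$
Indeed, if some $w_y\ge1/2$, the left side is nonpositive. Otherwise, multiply $r_y\ge(1-2w_j)r_j/(1-2w_y)$ by $w_y$ and sum over $y$. It follows that
$$\begin{aligned}H(w)\le\langle w,t^j\rangle&\le\sum_yw_yt^y_y+\sum_{y\ne j}w_y(r_y+r_j)\\&=\sum_yw_y(t_y^y+r_y)+(1-2w_j)r_j\ \le\ \sum_yw_y(t^y_y+\gamma r_y).\end{aligned}$$
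Now take the infimum over each $t^y$. ∎

**Proof of Theorem 4.** Any pair feasible in (8) satisfies (11) with $g=h\circ\varphi$. Hence $R(\rho)\le J_\rho^*$.

Given a model $f$ of finite robust risk, take $g,\lambda,l$ from Lemma 9 at radius $\gamma\rho$. Use $\varphi=g:X\to L_\infty^k$ and the head of Lemma 10. Then $(\gamma\lambda,l)$ is feasible in (8), with value $\operatorname{risk}(f;\gamma\rho)$. Hence $J_\rho^*\le R(\gamma\rho)$.

*The extremal data.* Let $w$ be a tangent normal at $t^*$, with $\max_yw_y<1/2$. Put
$$r_j=\frac1{1-2w_j},\qquad A=\sum_jw_jr_j,\qquad u_j=2e_j-\mathbf 1.$$
Then $\beta(w)=1+1/A$ and $\langle w,r_ju_j\rangle=-1$. Suppose that a normed space $X$ contains points $a_1,\dots,a_k$ with
$$\|a_i-a_j\|\ge r_i+r_j\quad(i\ne j),\qquad\|a_j\|\le br_j.$$
We show that every constant $1\le c<\beta(w)/b$ fails on $X$. This proves both optimality claims:

- In $L_\infty^k$, take $a_j=r_ju_j$ and $b=1$.
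- For cross-entropy in $L_2^k$, take $w$ uniform, $a_j=\sqrt2\,r_j(e_j-\mathbf 1/k)$ and $b=\sqrt{2-2/k}$.

Use the discrete label metric, and set
$$\kappa=2\max_jr_j,\qquad\rho=\frac{bA}{k-1},\qquad\mu=\sum_y\sum_{j\ne y}\frac{w_y}{k-1}\delta_{(a_j,y)}.$$
We bound the right sides of (13) and (12) for this $\mu$, and then pass to an empirical distribution.

*The bound for (13).* Given $h$ and $\varphi$, consider
$$z=\frac1{k-1}\Big(\sum_j\varphi(a_j)-\varphi(0)\Big).$$
For each $y$, this point is within $\operatorname{lip}(\varphi)br_y/(k-1)$ of $\frac1{k-1}\sum_{j\ne y}\varphi(a_j)$. Since $h(z)\in\Sigma$ and each $h_y$ is convex,
$$H(w)\le\langle w,h(z)\rangle\le\int h_y(\varphi(x))\,d\mu+\rho\Lambda.$$

*The bound for (12).* Since $cb<1+1/A$, we can choose $\theta$ with $1<\theta<(k+A-cbA)/(k-1)$. Define
$$\Gamma(x):=\theta\mathbf 1+\sum_j(r_j-\|x-a_j\|)_+\,u_j.$$
The open balls of radius $r_j$ about $a_j$ are disjoint. If $x$ is in ball $i$ and $x'$ is in ball $j\ne i$, then
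$$\|\Gamma(x)-\Gamma(x')\|_\infty\le r_i+r_j-\|x-a_i\|-\|x'-a_j\|\le\|x-x'\|.$$
In all other cases at most one summand is involved, and the same Lipschitz bound holds. The coordinates of $\Gamma(x)$ differ by at most $\kappa$. So $(x,y)\mapsto\Gamma_y(x)$ is 1-Lipschitz on $S$.

Next, if $\langle w,u\rangle>0$, then $t^*+\tau u\in\Sigma$ for all small $\tau>0$. Otherwise, by convexity, the open ray $\{t^*+\tau u:\tau>0\}$ would miss $\Sigma$. A separating hyperplane would support $\Sigma$ at $t^*$, so its normal would be $w$, forcing $\langle w,u\rangle\le0$.

The range of $\Gamma$ lies in the convex hull of $\theta\mathbf 1$ and the vectors $\theta\mathbf 1+r_ju_j$. Each of these has positive inner product with $w$. Hence $g=t^*+\tau\Gamma$ is $\Sigma$-valued for some $\tau>0$. Using $\sum_jr_j(1-w_j)=k+A$, we obtain
$$\int g_y(x)\,d\mu+\tau c\rho=H(w)+\tau\Big(\theta-\frac{k+A-cbA}{k-1}\Big)<H(w).$$

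Finally, replace $\mu$ by a distribution $\mu'\ge(1-\eta)\mu$ with rational weights on the same support. This is an empirical distribution. Since $h\ge0$, (13) gives $J_\rho^*\ge(1-\eta)H(w)$ for $\mu'$. For small $\eta$, (12) then gives $R(c\rho)<J_\rho^*$. ∎

**Proof of Theorem 5.** Put $k_0=\lfloor k/2\rfloor$ and $k_1=\lceil k/2\rceil$. The spectral bound of $f$ is at least $J_\rho(h,f)$ with $h_y(v)=\ell(v,y)$ on $L_2^k$. So $R(\rho)\le J_\rho^{\mathrm{sp}}$.

*Upper bound.* Given a model $f$ of finite robust risk, take $g,\lambda,l$ from Lemma 9 at radius $\sigma_k\rho$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. A sign vector $u$ with $j$ positive entries has $\|Pu\|_2^2=4j(k-j)/k\le\sigma_k^2/2$. By convexity the same bound holds on the unit cube, so $v:=-Pg$ is $(\sigma_k\lambda/\sqrt2)$-Lipschitz into $L_2^k$. Moreover,
$$\ell(v(x),y)=g_y(x)+\log\sum_je^{-g_j(x)}\le g_y(x).$$

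Goujon (2026, Theorem 1) proves that every 1-Lipschitz map between Euclidean spaces is a uniform limit, on any compact set, of ReLU networks whose weight matrices have spectral norm at most one. After rescaling, we obtain networks with $\sqrt2\prod_j\|W_j\|_{\mathrm{op}}\le\sigma_k\lambda$ that approximate $v$ on the sample. For every $\eta>0$, the pair $(\sigma_k\lambda,l+\eta\mathbf 1)$ is feasible for one of them. Hence $J^{\mathrm{sp}}_\rho\le\operatorname{risk}(f;\sigma_k\rho)$.

*Optimality.* It suffices to prove the last statement of the theorem. List the $k_0$-element subsets of $[k]$ as $A_1,\dots,A_M$. Give mass $1/(2M)$ to each of the inputs $2j,2j+1\in\mathbb R$, for $j\in[M]$. Let the label be uniform on $A_j$ at $2j$, and uniform on its complement at $2j+1$. Use the discrete label metric and $\kappa=1$. Put $B=\frac12\log(k_0k_1)$.

Consider logits $v_y(x)=\langle b_y,\varphi(x)\rangle+b_y'$, where $\varphi$ takes values in a Hilbert space. The associated head satisfies $h_y(z)\ge\langle b_{y'}-b_y,z\rangle+b'_{y'}-b'_y$ for all $z$. Therefore $\|b_y-b_{y'}\|\le\operatorname{lip}(h)$.

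Let $\alpha^j=\mathbf 1_{A_j}/k_0-\mathbf 1_{A_j^c}/k_1$ and $\psi(t)=\log(1+e^t)$. Jensen's inequality within each label set shows that the mean losses at $2j$ and $2j+1$ are at least, respectively,
$$\log k_0+\psi\Big(\log\frac{k_1}{k_0}-\langle\alpha^j,v(2j)\rangle\Big),\qquad\log k_1+\psi\Big(\log\frac{k_0}{k_1}+\langle\alpha^j,v(2j+1)\rangle\Big).$$
By convexity of $\psi$, the empirical risk is at least $B+\psi(-D/2)$, where $D$ is the average over $j$ of $\langle\alpha^j,v(2j)-v(2j+1)\rangle$.

The coordinates of $\alpha^j$ sum to zero, so
$$\Big\|\sum_y\alpha^j_yb_y\Big\|^2=-\frac12\sum_{y\ne y'}\alpha_y^j\alpha_{y'}^j\|b_y-b_{y'}\|^2.$$
By symmetry, the average over $j$ of $-\alpha^j_y\alpha^j_{y'}$ is the same for all ordered pairs $y\ne y'$. These averages sum to $\|\alpha^j\|_2^2=k/(k_0k_1)$. Cauchy–Schwarz now gives
$$D\le\Lambda\sqrt{k/(2k_0k_1)}=2\Lambda/\sigma_k.$$
The conjugate of $\psi$ is the negative binary entropy, so $\psi(-t)+qt\ge q\log(1/q)$ for $0<q\le1$. Thus, for $\sigma_k\rho\le1$, (13) yields
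$$J_\rho(h,\varphi)\ge B+\psi(-\Lambda/\sigma_k)+\rho\Lambda\ge B+\sigma_k\rho\log\frac1{\sigma_k\rho}.\tag{14}$$

For comparison, let $\rho\le1/2$ and $\lambda=\log(k/\rho)$. At a sample input with label set $A$, put $g_y=\log(|A|/(1-\rho))$ for $y\in A$, and $g_y=\lambda$ otherwise. These vectors lie in $\Sigma\cap[0,\lambda]^k$. Interpolate linearly between consecutive inputs and extend by constants. The result is $\Sigma$-valued and $\lambda$-Lipschitz on $S$. By (12),
$$R(c\rho)\le B-\log(1-\rho)+c\rho\log(k/\rho).$$
If $c<\sigma_k$, this is below the right side of (14) for all sufficiently small $\rho$. ∎

## Appendix C Proofs for §5

**Proof of Theorem 6.** The inclusion $Q\subseteq G$ and the second inequality follow from the definition of $l_i$. For the first inequality, suppose $d_X(x,x_i)\le\rho$. If $x\in G$, then $\ell_{\bar f}(x,y_i)\le l_i$ by definition. Otherwise $d_X(\pi(x),x_i)\le c\rho$ by (3), and $\ell_{\bar f}(x,y_i)=\ell_f(\pi(x),y_i)\le l_i$. ∎

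**Proof of Theorem 7.** We use the following result of Feige and Kilian (1998), derandomised by Zuckerman (2007, proof of Theorem 1.2). For every $\theta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number at most $n^\theta$ from those with independence number at most $n^\theta$. The formulation with the fractional chromatic number is equivalent, since the two chromatic numbers differ by a factor of at most $1+\log n$.

Take $\theta=(2-c)/8$. Given a graph on $[n]$, let $\Delta(i,j)$ be 0 if $i=j$, 2 if $i$ and $j$ are adjacent, and 1 otherwise. This is a metric, so the points $x_i=(\Delta(i,j))_{j\in[n]}\in L_\infty^n$ satisfy $\|x_i-x_j\|_\infty=\Delta(i,j)$. Set $k=n$, $y_i=i$ and $\rho=1/2$. Let
$$f(x)_y=-\lambda\|x-x_y\|_\infty,\qquad\lambda=\lceil\log n\rceil.$$
This is a ReLU network of polynomial size.

Suppose first that the graph has a colouring with at most $n^\theta$ colours. Each colour class $C$ has diameter at most 1, so its points are within $1/2$ of the centre of their bounding box. Move each class to this centre. There, the cross-entropy losses of any model sum to at least $|C|\log|C|$ over the labels in $C$. Hence
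$$T\ge R_p(1/2)\ge\sum_C\frac{|C|}n\log|C|\ge(1-\theta)\log n.$$

Suppose instead that the independence number is at most $n^\theta$. For every $x$, the indices $j$ with $\|x-x_j\|_\infty<1$ form an independent set. Thus $\sum_je^{-\lambda\|x-x_j\|_\infty}\le n^\theta+1$. Since $\kappa=2$, we also have $\|x-x_y\|_\infty\le d_S(s_i,(x,y))$. Consequently
$$\ell_f(x,y)\le\log(n^\theta+1)+\lambda d_S(s_i,(x,y))\qquad\text{for all }i,x,y.$$
Lemma 8 and $\operatorname{risk}_p\le\operatorname{risk}_1$ give
$$T\le\log(n^\theta+1)+\frac{c\lambda}2+1\le\Big(\theta+\frac c2\Big)\log n+3=(1-3\theta)\log n+3.$$
For large $n$, the value of $T$ distinguishes the two cases. ∎
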